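# The Cost of Tracking an SVM on Random Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher draws examples at random and hands them over one at a time. A learner must stay within $\epsilon$ of the optimal normalized SVM cost on the examples received so far. Usunier, Bordes and Bottou [2010] showed that $O(\epsilon^{-2})$ gradient evaluations per example suffice, and their experiments suggested $\epsilon^{-1}$. We prove that the worst-case cost on long i.i.d. or shuffled streams is $\epsilon^{-3/2}$, up to logarithmic factors, whereas batch training costs at most $\tilde O(\epsilon^{-1/2})$. The lower bound covers every randomized learner that accesses the kernel matrix through linear queries. It is attained by an algorithm that periodically discards all its work and retrains from scratch.

## 1 Introduction

Incremental SVMs [Cauwenberghs and Poggio, 2001, Bordes et al., 2005] rest on the expectation that a solution is cheaper to update than to recompute. Usunier et al. [2010] turned this expectation into a question: how many operations per example does it take to *track* the successive optima with accuracy $\epsilon$? They proved that $O(C/\epsilon^2)$ dual coordinate steps suffice on average, where $C$ is the usual SVM parameter. On shuffled data they measured a dependence closer to $1/\epsilon$, and suggested that tracking might in practice be as fast as batch optimization.

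We determine the answer for random streams. When $\sqrt\epsilon\le C\le1$, the optimal number of gradient evaluations per example is
$$\tilde\Theta\big((C/\epsilon)^{3/2}\big),$$
and the exponent of $1/\epsilon$ is $3/2$ for every fixed $C$. Thus the $1/\epsilon$ law cannot be a distribution-free guarantee, and tracking is polynomially harder than batch training even without an adversary or a drift. Moreover, warm starts improve on the worst-case cost of periodic retraining by logarithmic factors at most.

The closest work on tracking is that of Mavrothalassitis et al. [2024]. It concerns smooth strongly convex losses in arbitrary order, with a lower bound for span methods. Its upper bound degrades with the strong convexity modulus, which is $1/(Ct)$ for an SVM on $t$ examples. Adaptive sample size methods [Daneshmand et al., 2016] follow growing random samples, but only to statistical accuracy. The lower bounds of Woodworth and Srebro [2016] concern a single batch problem with general convex losses.

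Our lower bound is also related to query bounds for one linear system. Chewi et al. [2024] and Dereziński et al. [2026] count whole matrix-vector products, which does not cover coordinate methods. Dorn et al. [2026] obtain a tight bound for scalar queries using Wishart matrices. We need two further properties. Sampling noise spreads over all directions, so the hard matrix must have a constant fraction of tiny eigenvalues. The costs of many systems sharing that matrix must also add up.

We first describe the setup and prove a lemma on outdated solutions. We then analyze the retraining algorithm and state the lower bound. Sections 5 and 6 prove it.

## 2 Setup

The examples $(\mathbf x_i,y_i)$ satisfy $\|\mathbf x_i\|\le1$ and $y_i=\pm1$. With $\mathbf z_i=y_i\mathbf x_i$, the cost on the first $t$ examples is
$$P_t(\mathbf w)=\tfrac12\|\mathbf w\|^2+C\sum_{i\le t}[1-\langle\mathbf w,\mathbf z_i\rangle]_+ ,$$
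and $P_t^*$ denotes its minimum. Before seeing example $t+1$, the learner outputs arbitrary real coefficients $\boldsymbol\alpha^t\in\mathbb R^t$. Its classifier and its error are
$$\mathbf w_t=\sum_{i\le t}\alpha_i^t\mathbf z_i,\qquad \mathrm{err}_t=\frac{P_t(\mathbf w_t)-P_t^*}{Ct}.$$

The learner accesses the patterns through *queries*. A query at time $t$ specifies a matrix $M$ and returns exactly
$$\sum_{i,j\le t}M_{ij}\langle\mathbf z_i,\mathbf z_j\rangle .$$
Queries and outputs are measurable functions of the labels, the past answers and a random seed. All other computation is free.

One query evaluates a kernel value, a dual objective value, or a gradient $g_i(\boldsymbol\alpha)=1-\langle\sum_j\alpha_j\mathbf z_j,\mathbf z_i\rangle$. Each iteration of Usunier et al. [2010] therefore takes $O(1)$ queries, as does each component gradient in a kernelized stochastic or accelerated method. Refreshing a cache of $t$ gradients counts as $t$ queries. Our lower bound concerns this count. It is not a running time bound for algorithms that inspect explicit features.

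We call a stream *exchangeable* if its law is invariant under permutations. This includes i.i.d. streams and uniformly shuffled datasets. The letters $c,c'$ denote positive absolute constants whose values may change.

## 3 Staleness Lemma

The following lemma bounds the damage caused by ignoring the most recent examples.

**Lemma 1.** *Let the stream be exchangeable, let $s\le t$, and suppose $r=(t-s)/t\le1/4$. For every random vector $\mathbf w$,*
$$\mathbb E[P_t(\mathbf w)-P_t^*]\le2\,\mathbb E[P_s(\mathbf w)-P_s^*]+Ct\,(16r^2+32Cr).$$

The term $r^2$ reflects the changing weight of the regularizer, as in approximate regularization paths [Giesen et al., 2012]. The term $Cr$ is sampling noise, which we control by an offset symmetrization in the style of Liang et al. [2015].

*Proof.* Condition on the multiset of the first $t$ examples, and let $\mathbf u$ minimize $P_t$. Put $\mathcal E=P_t(\mathbf w)-P_t^*$. Then $\|\mathbf u\|^2\le2Ct$ and $\|\mathbf w-\mathbf u\|^2\le2\mathcal E$. Define
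$$\phi_i(\mathbf w)=C[1-\langle\mathbf w,\mathbf z_i\rangle]_+-C[1-\langle\mathbf u,\mathbf z_i\rangle]_+,\qquad \psi=\sum_{s<i\le t}\phi_i-r\sum_{i\le t}\phi_i .$$
Expanding the definitions gives
$$(1-r)\mathcal E=P_s(\mathbf w)-P_s(\mathbf u)+\psi(\mathbf w)-\tfrac r2(\|\mathbf w\|^2-\|\mathbf u\|^2).$$
The last term is at most $r\|\mathbf u\|\|\mathbf w-\mathbf u\|\le8r^2Ct+\|\mathbf w-\mathbf u\|^2/16$. Hence
$$(\tfrac34-r)\mathcal E\le P_s(\mathbf w)-P_s^*+8r^2Ct+\Xi,\qquad \Xi=\sup_{\mathbf w'}\Big[\psi(\mathbf w')-\tfrac1{16}\|\mathbf w'-\mathbf u\|^2\Big].$$

The last $t-s$ examples are a sample without replacement, and $\Xi$ is a convex function of their vector of counts. Sampling with replacement can only increase the expectation of such a function [Hoeffding, 1963, Gross and Nesme, 2010].

We now symmetrize with independent signs $\sigma_i$. The contraction inequality allows us to remove a 1-Lipschitz function from each term of a Rademacher sum, even when an arbitrary offset appears inside the supremum [Meir and Zhang, 2003]. It yields
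$$\mathbb E\,\Xi\le\mathbb E\sup_{\mathbf v}\Big[2C\sum_i\sigma_i\langle\mathbf v,\mathbf z_i\rangle-\tfrac1{16}\|\mathbf v\|^2\Big]\le16C^2rt,$$
where the sum has $rt$ terms. Since $3/4-r\ge1/2$, the result follows. $\square$

## 4 Algorithm and Analysis

### 4.1 Tracking Inequality for a Retraining Algorithm

We use a known batch solver. Let $F$ be an average of $s$ convex $\beta$-smooth functions plus a $\sigma$-strongly convex regularizer. Started at $\mathbf0$, Katyusha reaches expected error $\epsilon'$ after
$$O\Big(\big(s+\sqrt{s\beta/\sigma}\big)\log\frac{F(\mathbf0)-\min F}{\epsilon'}\Big)$$
component gradients [Allen-Zhu, 2018, Theorem 2.1].

Apply this to $P_s/(Cs)$ with $\epsilon'=\epsilon/8$, after replacing the hinge by its $(4/\epsilon)$-smooth Moreau envelope. The envelope lies at most $\epsilon/8$ below the hinge. All iterates are combinations of the patterns, so each component gradient takes one query. The resulting procedure, SOLVE$(s)$, satisfies
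$$\mathbb E[P_s(\mathbf w)-P_s^*]\le\epsilon Cs/4\tag{1}$$
and makes at most $Bs$ queries, where $B=O\big((1+\sqrt{C/\epsilon})\log(2/\epsilon)\big)$.

**Algorithm 1** Tracking by Retraining

1. Set $\delta=\min\{\sqrt\epsilon/24,\ \epsilon/(384C)\}$, $s_1=1$ and $s_{j+1}=s_j+\lceil\delta s_j\rceil$.
2. For each $j$, run SOLVE$(s_j)$ from scratch, spreading its queries evenly over the times $s_j,\dots,s_{j+1}-1$.
3. At each time, output the result of the last completed run.

**Theorem 2.** *Let $C>0$ and $0<\epsilon<1$. On every exchangeable stream, Algorithm 1 satisfies $\mathbb E\,\mathrm{err}_t\le\epsilon$ for every $t$. The number of queries at each time is*
$$O\Big(\big(1+\sqrt{C/\epsilon}\big)\big(\epsilon^{-1/2}+C/\epsilon\big)\log(2/\epsilon)\Big).$$

*Proof.* Each time step uses at most $B/\delta+1$ queries. If run $j$ supplies the output at time $t$, then $s_{j+1}-1\le t\le s_{j+2}-2$. Hence $t-s_j\le\delta(s_j+s_{j+1})\le3\delta t$. Lemma 1 and (1) give $\mathbb E\,\mathrm{err}_t\le\epsilon/2+144\delta^2+96C\delta\le\epsilon$. $\square$

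### 4.2 A Matching Lower Bound

Our main theorem asks less of the learner. The stream is i.i.d., accuracy is required only on average over time, and only the expected total cost is counted.

**Theorem 3.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa=\min\{C,1\}/\epsilon\ge\kappa_0$ and $T\ge T_0(C,\epsilon)$. Suppose that a learner satisfies*
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\mathrm{err}_t\Big]\le\epsilon$$
*on every i.i.d. stream with a finitely supported distribution. Then, on some such stream, its expected number of queries is at least*
$$c\,T\,\frac{\kappa^{3/2}}{\log^{11}\kappa}.$$

The proof takes $T_0$ at least exponential in a power of $\kappa$. The theorem therefore addresses guarantees whose cost per example does not depend on $T$, such as those of Usunier et al. [2010] and Theorem 2.

### 4.3 Comparisons

Consider the smallest worst-case expected number of queries per example needed to meet the criterion of Theorem 3. Let $K^*(C,\epsilon)$ be its upper limit as $T\to\infty$. The two theorems give the following.

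**Corollary 4.** *If $\sqrt\epsilon\le C\le1$ and $\kappa=C/\epsilon\ge\kappa_0$, then*
$$c\,\kappa^{3/2}/\log^{11}\kappa\ \le\ K^*(C,\epsilon)\ \le\ c'\kappa^{3/2}\log\kappa .$$
*For every fixed $C>0$, $K^*(C,\epsilon)=\tilde\Theta(\epsilon^{-3/2})$ as $\epsilon\to0$. The same bounds hold for exchangeable streams, and when $\mathbb E\,\mathrm{err}_t\le\epsilon$ is required for every $t$.*

In the first regime, batch training takes $O(\sqrt\kappa\log\kappa)$ queries per example. Tracking therefore costs as much as $\tilde\Theta(\kappa)$ separate runs of the batch solver.

## 5 A Hard Distribution

### 5.1 The Proof Technique

Random examples push the SVM solution along a random walk, which moves little during a short window. We use a logarithmic number of hinges to fold each coordinate of this walk into a rapidly oscillating signal. Further examples turn that signal into the right-hand side of a linear system with a hidden matrix $H$. Each of about $\kappa$ windows then poses a new system, and Section 6 shows that each costs about $T\sqrt\kappa$ queries.

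We may assume $C\le1$. Indeed, dividing all patterns by $\sqrt C$ turns an instance with parameter $1$ into an instance with parameter $C>1$ and the same normalized errors.

Let $k$ be the largest integer with $c_0k^44^k\le\kappa$, and set
$$L=2^{k-1},\quad\gamma=L^{-2},\quad D=\lfloor10^{-7}L\rfloor,\quad n=8\Big\lfloor\frac T{1920k^2}\Big\rfloor,\quad h=\Big\lceil\frac{240kT}{L^2}\Big\rceil,$$
$$\nu=\sqrt{\frac n{4kT}},\quad\mu=\frac1{3(k+1)},\quad\theta=\frac1{600},\quad\rho=\frac{\theta^2\mu\sqrt n}L .$$
Here $n$ is the dimension of $H$ and $h$ is the window length. For large $T$ we have $240k^2\le T/n\le241k^2$. We choose the absolute constant $c_0$ so that
$$20T/\kappa\le\rho^2.\tag{2}$$

By the choice of $\kappa_0$, we may assume that $k$ exceeds any required absolute constant. We fix $C,\epsilon$ and let $T\to\infty$. "With high probability" means with probability $1-o(1)$, uniformly over learners and over $t\in(T/2,T]$.

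We use two standard random matrix facts.

- An $n\times m$ matrix with independent $N(0,1/n)$ entries has norm at most $1+\sqrt{m/n}+o(1)$ with high probability. A GOE matrix of order at most $n$ with off-diagonal variance $1/n$ has norm at most $2+o(1)$ with high probability [Davidson and Szarek, 2001].
- A function on $SO(n)$ that is $\ell$-Lipschitz for the Frobenius norm exceeds its Haar mean by $x$ with probability at most $e^{-cnx^2/\ell^2}$ [Meckes, 2019, Chapter 5]. We call this Haar concentration.

### 5.2 Hinges with Offsets

Take any distribution of pairs $(\mathbf a,o)$ with $\|\mathbf a\|\le1/2$ and $|o|\le1$. Let $\mathbf e$ be a new orthogonal unit vector, and draw
$$\mathbf z=\mathbf e/4,\qquad\mathbf z=-\mathbf e/4,\qquad\mathbf z=\mathbf a+(1-Co)\mathbf e/4$$
with respective probabilities $0.6$, $0.3$ and $0.1$. Labels are independent fair signs, and $\mathbf x=y\mathbf z$. Define
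$$F_t(\boldsymbol\omega)=\tfrac12\|\boldsymbol\omega\|^2+\sum_i[o_i-\langle\boldsymbol\omega,\mathbf a_i\rangle]_+,$$
where the sum runs over the examples of the third kind up to time $t$. Let $F_t^*$ be its minimum.

**Lemma 5.** *With high probability, every $\mathbf w=C\boldsymbol\omega+4r\mathbf e$ with $\boldsymbol\omega\perp\mathbf e$ satisfies*
$$C^2(F_t(\boldsymbol\omega)-F_t^*)\le P_t(\mathbf w)-P_t^* .$$

*Proof.* Let $t_+,t_-,t_0$ count the three kinds. At $r=1$ we have $P_t=C^2F_t(\boldsymbol\omega)+8+2Ct_-$. Moving $r$ away from $1$ increases $P_t$ by at least
$$\big(C\min\{t_-,t_+-t_-\}-2Ct_0-16\big)|r-1|.$$
With high probability the coefficient is $(0.1+o(1))Ct>0$. Then $P_t^*=C^2F_t^*+8+2Ct_-$, and the inequality follows. $\square$

### 5.3 The Examples

**The hidden matrix.** Define a symmetric tridiagonal matrix $J$, indexed by $0,\dots,L$, by
$$\mathbf q^\top J\mathbf q=\frac14\Big(q_1-\frac{q_0}{\sqrt{3L}}\Big)^2+\frac14\sum_{j=1}^{L-1}(q_{j+1}-q_j)^2.\tag{3}$$
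Its subdiagonal entries are negative, so its eigenvalues $0=\lambda_0<\dots<\lambda_L\le1$ are simple. Let $\pi_i>0$ be the squared coordinate $0$ of the $i$th unit eigenvector. The null vector gives $\pi_0=3/4$.

Let $H_0$ be an $n\times n$ symmetric matrix with a Haar random eigenbasis, in which $\lambda_i$ has multiplicity $\pi_in+O(1)$. Put
$$H=H_0+A(3I+W_1)A^\top+\gamma(4I+W_2).$$
Here $A$ is $n\times n/4$ with independent $N(0,1/n)$ entries. The matrices $W_1,W_2$ are GOE, normalized so that $\operatorname{Var}\langle M,W_i\rangle=2\|M\|_F^2/n$ for symmetric $M$. All four matrices are independent. The middle term masks $H_0$ from the queries.

The event $\mathcal G=\{\|A\|\le2,\ \|W_1\|\le3,\ \|W_2\|\le3\}$ has high probability. On $\mathcal G$,
$$H_0+\gamma I\preceq H\preceq32I,\qquad\gamma\operatorname{tr}H^{-1}\ge n/14-O(1).\tag{4}$$
The last bound holds because the Rayleigh quotient of $H$ is at most $7\gamma$ on $\ker H_0\cap\ker A^\top$, which has dimension at least $n/2-O(1)$.

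**The pairs.** Write $\boldsymbol\omega=(\boldsymbol\omega_0,\dots,\boldsymbol\omega_k,\boldsymbol\omega_*)$, with all blocks in $\mathbb R^n$. Let $\mathbf e_{l,j}$ be the $j$th basis vector of block $l$. Put $d_0=0$ and $d_l=(k-l+1)2^{-l}$ for $l\ge1$. Each pair $(\mathbf a,o)$ has one of three equally likely types. Below, $\boldsymbol\xi$ is a fresh uniform element of $\{\pm n^{-1/2}\}^n$.

- A *kick* has $\nu\boldsymbol\xi/3$ in block $0$, and $o=1$.
- A *fold* picks $l\in\{1,\dots,k\}$, $j\in\{1,\dots,n\}$ and $\sigma=\pm1$ uniformly. It has
$$\mathbf a=\tfrac13(\mathbf e_{l,j}-\sigma\mathbf e_{l-1,j}),\qquad o=\tfrac\mu3(d_l-\sigma d_{l-1}-2^{-l}).$$
- A *link* has $-\theta\boldsymbol\xi/(12L)$ in block $k$, $H^{1/2}\boldsymbol\xi/12$ in block $*$, and $o=0$.

Unspecified blocks are zero. On $\mathcal G$ we have $\|\mathbf a\|\le1/2$ and $|o|\le1$. Given $H$, Section 5.2 therefore produces a valid i.i.d. stream with finite support.

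The *description* of an example consists of its label, its type, and its $\boldsymbol\xi$ or $(l,j,\sigma)$. Descriptions are independent of the hidden matrices, and we reveal each one to the learner on arrival. Every kernel value is then a known affine function of $H$. A query thus amounts to one measurement $\langle M,H\rangle$. Outside $\mathcal G$ we keep answering with the same affine formulas.

### 5.4 Locating the Optimum

Fix $t\in(T/2,T]$. Define the random walk and its folded version by
$$\mathbf f=\nu\sum_{\text{kicks }i\le t}\boldsymbol\xi_i,\qquad v_j=\operatorname{dist}(Lf_j,\,1+2\mathbb Z)\in[0,1].$$

**Lemma 6.** *With probability at least $0.97$, the event $\mathcal G$ holds and some $\boldsymbol\omega^\circ$ satisfies*
$$\boldsymbol\omega^\circ_*=\theta\mu\gamma H^{-1/2}\mathbf v,\qquad F_t(\boldsymbol\omega^\circ)-F_t^*\le\rho^2 .$$

Repeated folding by linear inequalities appears in Ben-Tal and Nemirovski [2001], and Gärtner et al. [2012] construct exponentially long SVM paths. The shifts $d_l$ make our path run at constant speed, with multipliers small enough for one copy of each fold to suffice.

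*Proof.* Weak duality gives, for any coefficients $\alpha_i\in[0,1]$ and with $g_i=o_i-\langle\boldsymbol\omega,\mathbf a_i\rangle$,
$$F_t(\boldsymbol\omega)-F_t^*\le\tfrac12\Big\|\boldsymbol\omega-\sum_i\alpha_i\mathbf a_i\Big\|^2+\sum_i\big([g_i]_+-\alpha_ig_i\big).\tag{5}$$
We call the vector in the first term the residual, and the last sum the slack.

Let $\chi(x)=\frac2\pi\arcsin\sin(\pi x/2)$. This function is 1-Lipschitz, takes values in $[-1,1]$, and is the identity on that interval. Working coordinatewise, put
$$\mathbf s_0=\chi(\mathbf f),\qquad\mathbf s_l=|\mathbf s_{l-1}|-2^{-l}.$$
Induction gives $|\mathbf s_l|=\operatorname{dist}(\mathbf f,2^{-l}(1+2\mathbb Z))$ for $l\ge1$, so $|\mathbf s_{k-1}|=\mathbf v/L$. Set
$$\boldsymbol\omega^\circ_l=\mu(\mathbf s_l+d_l),\qquad\boldsymbol\beta^\circ=\theta\mu\gamma H^{-1}\mathbf v,\qquad\boldsymbol\omega_*^\circ=H^{1/2}\boldsymbol\beta^\circ .$$
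Then $\boldsymbol\omega_k^\circ=\mu\mathbf v/L$ and $\|\boldsymbol\beta^\circ\|\le\theta\mu\sqrt n$. It remains to choose the $\alpha_i$.

*Folds.* The fold $(l,j,\sigma)$ has $g=-\frac\mu3(|s_{l-1,j}|-\sigma s_{l-1,j})\le0$. For each $(l,j)$, choose $\sigma$ so that $g=0$. Give one copy of that fold the coefficient $3\mu(k-l+1)|s_{l-1,j}|\le1$, and give all other folds the coefficient zero. Their slack vanishes.

If all required folds are present, they contribute $-\mu k\mathbf s_0$ to block $0$. To each block $1\le l\le k$ they contribute
$$\mu(k-l+1)(\mathbf s_l+2^{-l})-\mu(k-l)\mathbf s_l=\boldsymbol\omega_l^\circ .$$
A given fold is absent with probability at most $e^{-t/(60kn)}\le e^{-2k}$, and each coordinate meets at most two required folds. Absent folds therefore cause a residual of expected squared norm $O(kne^{-2k})$.

*Kicks.* Give every kick the coefficient $1$. Block $0$ now receives
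$$\mathbf f/3-\mu k\mathbf s_0=\boldsymbol\omega_0^\circ+(\mathbf f-\mathbf s_0)/3 .$$
Hoeffding's inequality gives $\Pr(|f_j|>x)\le2e^{-2kx^2}$, so $\mathbb E\|\mathbf f-\mathbf s_0\|^2=O(ne^{-2k})$.

The slack of kick $i$ is $[\frac{\nu\mu}3\langle\boldsymbol\xi_i,\mathbf s_0\rangle-1]_+$. Given the types, the $n$ terms of this inner product are independent and bounded by $n^{-1/2}$. Each has mean at most $\nu/n$, because $\chi$ is 1-Lipschitz. Since $\nu\mu/3\le1/(9k)$, Hoeffding's inequality bounds the expected slack by $e^{-2k}$. The expected total is $O(k^2ne^{-2k})$.

*Links.* Every link has $g=0$. With high probability their number $m$ is at least $k^2n$. For a unit vector $\mathbf q$, Khintchine's inequality gives $\mathbb E[\langle\boldsymbol\xi,\mathbf q\rangle]_+\ge1/(4\sqrt n)$. By symmetrization and contraction, the largest downward deviation of $\sum_{\text{links}}[\langle\boldsymbol\xi_i,\mathbf q\rangle]_+$ from its mean, over $\|\mathbf q\|\le1$, has expectation at most $2\sqrt m$. Thus, with probability at least $0.99-o(1)$,
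$$\min_{\|\mathbf q\|=1}\sum_{\text{links}}[\langle\boldsymbol\xi_i,\mathbf q\rangle]_+\ge\frac m{4\sqrt n}-200\sqrt m\ge\sqrt n .$$
The sum is the support function of $\{\sum\alpha_i\boldsymbol\xi_i:\alpha_i\in[0,1]\}$. This set therefore contains $12\boldsymbol\beta^\circ$. The corresponding coefficients reproduce $\boldsymbol\omega_*^\circ$ exactly. They leave in block $k$ a residual of norm $\theta\|\boldsymbol\beta^\circ\|/L\le\rho$.

Finally, $\rho^2\ge cn4^{-k}/k^2$ and $e^2>4$. By Markov's inequality, with probability at least $0.99$ the other residuals have total norm at most $\rho/10$ and the slack is at most $\rho^2/10$. Inequality (5) concludes the proof. $\square$

### 5.5 What an Accurate Classifier Reveals

Let $\mathcal P_t$ be the $\sigma$-field generated by the hidden matrices, the learner's seed, the types of all $T$ examples, and the first $t-h$ descriptions. The new part of the signal is
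$$\tilde{\mathbf b}=\mathbf v-\mathbb E[\mathbf v\mid\mathcal P_t],\qquad\mathbf b=\tilde{\mathbf b}/\|\tilde{\mathbf b}\|,$$
where $\mathbf b$ is a fixed unit vector if $\tilde{\mathbf b}=\mathbf0$. Both vectors depend on the descriptions only. Given $\mathcal P_t$, the coordinates of $\tilde{\mathbf b}$ are independent, centered and bounded by $1$.

With high probability the window $(t-h,t]$ contains $(1+o(1))h/30$ kicks. The increment of $Lf_j$ is then a scaled sum of signs that converges in law to $N(0,2)$. Modulo $2$, every translate of this Gaussian has density within one percent of uniform. Under the uniform law, $v_j$ has variance $1/12$. Since $v_j$ is a bounded Lipschitz function of the increment, $\operatorname{Var}(v_j\mid\mathcal P_t)\ge1/13$ for all $j$ when $T$ is large. Chebyshev's inequality now gives, with high probability,
$$\|\tilde{\mathbf b}\|^2\ge n/14,\qquad\langle\tilde{\mathbf b},\mathbf v-\tilde{\mathbf b}\rangle=o(n),\qquad\text{and hence}\quad\langle\mathbf b,\mathbf v\rangle\ge\sqrt n/4.\tag{6}$$

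Let $\Pi_0,\dots,\Pi_L$ be the spectral projectors of $H_0$. Orthonormalizing $\mathbf b,H_0\mathbf b,\dots,H_0^L\mathbf b$ gives the Lanczos vectors $\mathbf u_0=\mathbf b,\mathbf u_1,\dots,\mathbf u_L$. They span the same invariant subspace as the vectors $\Pi_i\mathbf b$. In this basis $H_0$ has a tridiagonal matrix $J_n$, whose subdiagonal we make negative by choosing signs.

The matrix $J_n$ is a continuous function of the weights $\|\Pi_i\mathbf b\|^2$. These converge in probability to $\pi_i$, because $\mathbf b$ is independent of $H_0$. Thus $J_n\to J$ in probability.

From its output, the learner can compute without any query the vector
$$\mathbf q_t=\frac1{12C\theta\mu\sqrt n}\sum_{\text{links }i\le t}\alpha_i^t\boldsymbol\xi_i .$$

**Lemma 7.** *With probability at least $0.95$, the event $\mathcal G$ holds and $\mathrm{err}_t\le20\epsilon$ implies*
$$\|\mathbf q_t\|\le2,\qquad\langle\mathbf q_t,\mathbf u_D\rangle\ge\frac1{250\sqrt L}.\tag{7}$$

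*Proof.* Work on the events of Lemmas 5 and 6, and suppose $\mathrm{err}_t\le20\epsilon$. By (2), the output satisfies $F_t(\boldsymbol\omega)-F_t^*\le\rho^2$. Strong convexity gives $\|\boldsymbol\omega-\boldsymbol\omega^\circ\|\le3\rho$. In block $*$ this reads
$$\|H^{1/2}(\mathbf q_t-\mathbf q^\circ)\|\le3\theta/L,\qquad\text{where }\ \mathbf q^\circ=\gamma H^{-1}\mathbf v/\sqrt n .$$
By (4), $\|\mathbf q^\circ\|\le1$ and $\|H^{1/2}\mathbf q^\circ\|\le1/L$. Hence
$$\|\mathbf q_t-\mathbf q^\circ\|\le1/200,\qquad\|\mathbf q_t\|\le2,\qquad\mathbf q_t^\top H_0\mathbf q_t\le4\gamma .$$

The law of $H$ on $\mathcal G$ is orthogonally invariant, and $H$ is independent of $(\mathbf b,\mathbf v)$. Haar concentration, (4) and (6) give, with high probability,
$$\langle\mathbf b,\mathbf q^\circ\rangle=\frac{\gamma\operatorname{tr}H^{-1}}n\cdot\frac{\langle\mathbf b,\mathbf v\rangle}{\sqrt n}+o(1)\ge\frac1{56}-o(1).$$
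The coordinates $q_j=\langle\mathbf q_t,\mathbf u_j\rangle$ therefore satisfy $q_0\ge1/100$. Since $J_n\to J$, their quadratic form (3) is at most $5\gamma$ with high probability. Telescoping and the Cauchy–Schwarz inequality give
$$q_D\ge\frac{q_0}{\sqrt{3L}}-\sqrt{20D\gamma}\ge\frac1{250\sqrt L}.\qquad\square$$

## 6 Bounding the Power of Queries

### 6.1 A Potential

Fix the learner's seed. Suppose that it makes $N=\tau n$ linearly independent symmetric measurements of $H$, where $\tau$ is an integer with $1\le\tau\le L^3$. Dependent measurements can be dropped, and extra ones can be added after time $T$.

Given $A$, a measurement $M$ carries the Gaussian noise $\langle M,AW_1A^\top+\gamma W_2\rangle$. Its variance is $2\|M\|_A^2/n$, where
$$\|M\|_A^2=\|A^\top MA\|_F^2+\gamma^2\|M\|_F^2 .$$
Orthonormalize the successive measurements for this norm, obtaining $\tilde M_1,\dots,\tilde M_N$. Note that $\|\tilde M_r\|_F^2\le L^4$.

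Let $\eta=10^{-3}$. Split the measurements into consecutive groups of $\lfloor\eta n/L^4\rfloor$, the last possibly shorter. There are at most $2^L$ groups. Each group defines a positive semidefinite increment $\frac1n\sum_r\tilde M_r^2$ of trace at most $\eta$.

Let $\tilde V_p$ be the sum of the first $p$ increments. Let $V_p$ be the same sum after setting to zero, in each increment, the eigenvalues below $8^{-L}$. Then
$$0\preceq\tilde V_p-V_p\preceq4^{-L}I,\qquad\operatorname{tr}V_p\le L^7,\qquad\operatorname{rank}V_p\le8^LL^7.\tag{8}$$
Our potential is
$$\Lambda_p=\log\det(I+V_p).$$
It is nondecreasing and grows by at most $\eta$ per group. We write $\tilde V,V,\Lambda$ for the final values, and keep all quantities constant after the last group.

### 6.2 The Potential Grows Slowly

The potential is large only if many measurements avoid the noise $AW_1A^\top$. Finding such measurements requires information about $A$, and this information costs queries too.

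**Lemma 8.** *With high probability, $\Lambda\le c\,\tau\log^2L$.*

*Proof.* Condition on the descriptions. We proceed in four steps.

*Step 1: removing adaptivity.* Let $H'=H-\gamma W_2$ and $\bar\lambda=\mathbb E\operatorname{tr}H'/n$. Orthonormalize the measurements for the Frobenius norm, obtaining $M_r$, and put $Y_r=\langle M_r,H-\bar\lambda I\rangle$. Each $M_r$ is a function of $Y_1,\dots,Y_{r-1}$. Let $\mathcal M(Y)$ be the span of the $M_r$.

Given $(H_0,A,W_1)$, each successive $Y_r$ is conditionally Gaussian with variance $2\gamma^2/n$. The density of $Y$ is therefore at most $(n/(4\pi\gamma^2))^{N/2}$. A ball of radius $R$ in $\mathbb R^N$ has volume at most $(2\pi eR^2/N)^{N/2}$. Hence every measurable family of events $E_y$ concerning $(H_0,A,W_1)$ satisfies
$$\Pr(E_Y,\ \|Y\|\le R)\le(2RL^2)^N\sup_y\Pr(E_y).\tag{9}$$

*Step 2: the answers are bounded.* Let $H''$ be the traceless part of $H'$. The variance of $\operatorname{tr}H'$ is $O(1)$. The contribution of $W_2$ to $Y$ has squared norm $(2\gamma^2/n)\chi^2_N$, which concentrates around $2\tau\gamma^2\le2/L$. With high probability, therefore,
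$$\|H'\|\le32,\qquad\|Y\|\le\|\mathrm{proj}_{\mathcal M(Y)}H''\|_F+1 .$$

Fix an $N$-dimensional subspace $\mathcal M$, and condition on a spectrum with $\|H'\|\le32$. By orthogonal invariance, $H''$ is isotropic among traceless symmetric matrices, so $\mathbb E\|\mathrm{proj}_{\mathcal M}H''\|_F^2\le c\tau$. This norm is a 64-Lipschitz function of the Haar eigenbasis. For $R\ge L^2$, it exceeds $R-1$ with probability at most $e^{-cnR^2}$.

By (9), the shell $R<\|Y\|\le2R$ thus contributes at most $(4RL^2)^Ne^{-cnR^2}$. Since $\tau\le L^3$, the sum over $R=L^2,2L^2,4L^2,\dots$ is $o(1)$. So $\|Y\|\le L^2$ with high probability.

*Step 3: measurements with little noise have low rank.* For symmetric $M$, let $\bar M$ be obtained from $M^2$ by capping its eigenvalues at $1$. Split $A=[A_1,A_2]$ into two matrices with $n/8$ columns. Integration over $A_1$ gives
$$\mathbb E_{A_1}e^{-n\|A_1^\top MA_2\|_F^2/2}=\det(I+A_2^\top M^2A_2)^{-n/16}.$$
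If $\|A_2\|\le2$, the determinant is at least $\exp(\frac13\operatorname{tr}A_2^\top\bar MA_2)$, because $\log(1+x)\ge x/3$ on $[0,4]$. Integration over $A_2$ then gives
$$\mathbb E\big[e^{-n\|A^\top MA\|_F^2/2};\ \|A\|\le2\big]\le\det(I+\bar M/24)^{-n/16}\le e^{-n\operatorname{tr}\bar M/400}.\tag{10}$$

Let $E_y$ be the event that $\|A\|\le2$ and some $M\in\mathcal M(y)$ has $\|M\|_A^2\le\tau$ and $\operatorname{tr}\bar M\ge r_0$. Such an $M$ belongs to the fixed set
$$\{M\in\mathcal M(y):\ \|M\|_F\le L^2\sqrt\tau,\ \operatorname{tr}\bar M\ge r_0\}.$$
This set contains a $\sqrt\tau$-net with at most $(3L^2)^N$ points. On $E_y$, some net point $M'$ has $\|A^\top M'A\|_F\le5\sqrt\tau$. By (10),
$$\Pr(E_y)\le(3L^2)^Ne^{13N-nr_0/400}.$$
Take $r_0=c\tau\log L$ with $c$ large, and apply (9) with $R=L^2$. With high probability,
$$M\in\mathcal M(Y),\ \ \|M\|_A^2\le\tau\quad\Longrightarrow\quad\operatorname{tr}\bar M\le r_0.\tag{11}$$

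*Step 4: returning to the potential.* Let $M=n^{-1/2}\sum_r\sigma_r\tilde M_r$, with fresh random signs. Then $\|M\|_A^2=\tau$ and $\mathbb E_\sigma M^2=\tilde V$.

Bessel's inequality for $\|\cdot\|_A$ gives $\sum_r(\mathbf q^\top\tilde M_r\mathbf q')^2\le L^4\|\mathbf q\|^2\|\mathbf q'\|^2$ for all vectors. For unit vectors it follows that
$$\operatorname{Var}_\sigma(\mathbf q^\top M^2\mathbf q')\le\frac2{n^2}\sum_{r,r'}\langle\tilde M_r\mathbf q,\tilde M_{r'}\mathbf q'\rangle^2\le\frac{2\tau L^8}n .$$
By (8), the dimension of the range of $V$ is bounded independently of $n$. For some signs, the compressions of $M^2$ and $\tilde V$ to this range therefore differ by $o(1)$. Since $V\preceq\tilde V$, eigenvalue interlacing and (11) give
$$\sum_i\min\{1,\lambda_i(V)\}\le\operatorname{tr}\bar M+o(1)\le r_0+1 .$$
Finally $\|V\|\le L^7$, so $\Lambda\le(r_0+1)\log(1+L^7)$. $\square$

### 6.3 Each Window Consumes Potential

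Fix $t\in(T/2,T]$ and its Lanczos vectors. Let $\mathcal F_p$ be generated by all descriptions, by $A$, and by the answers in the first $p$ groups. Put
$$\Omega=\sum_{j=0}^L2^j\mathbf u_j\mathbf u_j^\top .$$

**Lemma 9.** *Let $p$ be a stopping time, and let $X\succeq0$ be $\mathcal F_p$-measurable with $\operatorname{tr}X\le1$. For large $T$,*
$$\mathbb E\operatorname{tr}(X\Omega)\le2+35\,\mathbb E\operatorname{tr}(V_p\Omega).$$

The proof shows that learning $\mathbf u_j$ requires measurements already correlated with $\mathbf u_j$ or its neighbors. Information recursions of this kind were used for planted spikes by Simchowitz et al. [2018] and Kacham and Woodruff [2023]. We derive ours by integration by parts, as in the van Trees inequality [Gill and Levit, 1995].

*Proof.* Condition on the descriptions, on $A$ and on $J_n$. We can write $H_0=U\Sigma U^\top$, where $\Sigma$ is fixed and block diagonal with first block $J_n$. The matrix $U=[\mathbf u_0,\dots,\mathbf u_{n-1}]$ is uniform among orthogonal matrices with $\mathbf u_0=\mathbf b$.

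Under this conditioning, the answers are equivalent to
$$\tilde Y_r=\langle\tilde M_r,H-3AA^\top-4\gamma I\rangle=\langle\tilde M_r,H_0\rangle+\sqrt{2/n}\,\zeta_r .$$
Each $\tilde M_r$ is a function of the earlier answers. By orthonormality, the $\zeta_r$ are independent standard Gaussians, independent of $U$. The density of $\tilde Y$ given $U$ is proportional to
$$\exp\Big(-\frac n4\sum_r\big(\tilde Y_r-\langle\tilde M_r,H_0\rangle\big)^2\Big).$$

Fix $1\le j\le L$ and $i\notin\{0,j\}$. Rotate columns $i$ and $j$ of $U$, with derivatives $\dot{\mathbf u}_j=\mathbf u_i$ and $\dot{\mathbf u}_i=-\mathbf u_j$. This preserves the law of $U$. It also gives $\langle M,\dot H_0\rangle=2\mathbf u_i^\top(MH_0-H_0M)\mathbf u_j$ for symmetric $M$.

The integral of $\mathbf u_i^\top X\mathbf u_j$ against the joint density is unchanged by the rotation. Differentiating with $\tilde Y$ held fixed yields
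$$\mathbb E\,\mathbf u_j^\top X\mathbf u_j=\mathbb E\,\mathbf u_i^\top X\mathbf u_i+\sqrt{2n}\;\mathbb E\big[(\mathbf u_i^\top X\mathbf u_j)\langle\mathbf u_i,Z\rangle\big],\tag{12}$$
where $Z=\sum_r\zeta_r(\tilde M_rH_0-H_0\tilde M_r)\mathbf u_j$. Terms after group $p$ have conditional mean zero, so we may stop this sum there.

We have $\|H_0\|\le1$, and $H_0\mathbf u_j$ is a combination of $\mathbf u_j$ and its neighbors. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give
$$\mathbb E\|Z\|^2\le4nG_j,\qquad G_j=\sum_{0\le l\le L,\ |l-j|\le1}\mathbb E\,\mathbf u_l^\top\tilde V_p\mathbf u_l .$$
Let $m_j=\mathbb E\,\mathbf u_j^\top X\mathbf u_j$. Sum (12) over the $n-2$ values of $i$, and use $X^2\preceq X$:
$$(n-2)m_j\le1+n\sqrt{8m_jG_j}\le1+\tfrac n2m_j+4nG_j .$$
For $n\ge20$ this gives $m_j\le10G_j+3/n$. Multiply by $2^j$, sum over $j$, and add $m_0\le1$. We obtain
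$$\mathbb E\operatorname{tr}(X\Omega)\le1+35\,\mathbb E\operatorname{tr}(\tilde V_p\Omega)+o(1).$$
By (8), replacing $\tilde V_p$ by $V_p$ costs at most $70\cdot2^{-L}$. $\square$

Let $p(t)$ be the number of groups completed when $\boldsymbol\alpha^t$ is output. Call $t$ *cheap* if
$$\Lambda_{p(t)}-\Lambda_{p(t-h)}\le\eta(D-2).$$

**Lemma 10.** *For large $T$, the probability that $t$ is cheap and satisfies (7) is at most $0.05$.*

The proof divides time according to the growth of a determinant, a device borrowed from linear bandits [Abbasi-Yadkori et al., 2011].

*Proof.* Put $p_0=p(t-h)$. Let $p_\ell$ be the first $p$ with $\Lambda_p\ge\Lambda_{p_{\ell-1}}+\eta$, or the last group if there is none. For $\ell\ge1$ this is a stopping time, and $p_{\ell-1}$ is $\mathcal F_{p_\ell}$-measurable. Let $\Phi_\ell=\mathbb E\operatorname{tr}(V_{p_\ell}\Omega)$.

We first show that $\Phi_0=o(1)$, so that work done before the window does not help. The matrices $V_{p_0}$ and $\Pi_i$ are $\mathcal P_t$-measurable, and $\mathbb E[\tilde{\mathbf b}\tilde{\mathbf b}^\top\mid\mathcal P_t]\preceq I$. Moreover,
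$$\operatorname{tr}(V_{p_0}\Omega)\le2^L\sum_{i=0}^L\frac{\tilde{\mathbf b}^\top\Pi_iV_{p_0}\Pi_i\tilde{\mathbf b}}{\|\Pi_i\tilde{\mathbf b}\|^2}.$$
Each numerator has expectation at most $L^7$. Each denominator is at least $\pi_in/15$ with high probability, by (6). The left side thus tends to zero in probability. It is bounded by $2^LL^7$, so $\Phi_0=o(1)$.

Now let $Q=(I+V_{p_{\ell-1}})^{1/2}$ and write $V_{p_\ell}-V_{p_{\ell-1}}=Q\Delta Q$. Then $\Delta\succeq0$ and $\log\det(I+\Delta)\le2\eta$, so $\operatorname{tr}\Delta\le3\eta$. Since $(Q-I)^2\preceq V_{p_{\ell-1}}$, every vector $\mathbf u$ satisfies
$$\mathbf u^\top Q\Delta Q\mathbf u\le2\,\mathbf u^\top\Delta\mathbf u+6\eta\,\mathbf u^\top V_{p_{\ell-1}}\mathbf u .$$
Lemma 9 with $X=\Delta/(3\eta)$ gives
$$\Phi_\ell\le(1+6\eta)\Phi_{\ell-1}+6\eta(2+35\Phi_\ell).$$
With $\eta=10^{-3}$, this implies $1+\Phi_\ell\le1.3\,(1+\Phi_{\ell-1})$. Hence $\Phi_D\le2\cdot1.3^D$.

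Let $X=\mathbf q_t\mathbf q_t^\top/4$ if $\|\mathbf q_t\|\le2$ and $\boldsymbol\alpha^t$ is output without any measurement beyond group $p_D$. Let $X=0$ otherwise. This matrix is $\mathcal F_{p_D}$-measurable, so Lemma 9 gives
$$\mathbb E\,\mathbf u_D^\top X\mathbf u_D\le2^{-D}(2+35\Phi_D)\le72\cdot0.65^D .$$
If $t$ is cheap, then either $p_D>p(t)$ or $p_D$ is the last group. If (7) also holds, then $\mathbf u_D^\top X\mathbf u_D\ge1/(250000L)$. Markov's inequality bounds the probability of this by $cL\,0.65^D$, which is below $0.05$ for large $k$. $\square$

### 6.4 Proof of Theorem 3

Suppose that the learner meets the accuracy criterion with at most $KT$ expected queries on every instance. Put $\tau=\lfloor20KT/n\rfloor+1$. We claim that $\tau\ge cL^3/k^3$. We may assume $\tau\le L^3$.

Run the learner on the distribution of Section 5. If it attempts more than $\tau n$ queries, stop it and let it output zero thereafter. By Markov's inequality, the probability that $\mathcal G$ holds and the learner is never stopped is at least $0.95-o(1)$.

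On each instance, the original learner has $\mathrm{err}_t>20\epsilon$ at no more than $T/20$ times in expectation. The stopped learner therefore has $\mathrm{err}_t\le20\epsilon$, on $\mathcal G$, at an expected number of at least $0.42T$ times in $(T/2,T]$. By Lemmas 7 and 10, the expected number of times in this range that are not cheap is at least $T/3$.

There is consequently an outcome in which Lemma 8 holds and at least $T/4$ times are not cheap. Each increment of the potential belongs to at most $h$ windows, so
$$\frac T4\,\eta(D-2)\le\sum_{T/2<t\le T}\big(\Lambda_{p(t)}-\Lambda_{p(t-h)}\big)\le h\Lambda\le c\,h\,\tau k^2 .$$
Since $D\ge cL$ and $h\le c'kT/L^2$, the claim follows.

Finally, $T/n\le241k^2$, $L^2\ge c\kappa/k^4$ and $k\le\log\kappa$. Thus
$$K\ge\frac{(\tau-1)n}{20T}\ge\frac{cL^3}{k^5}\ge\frac{c'\kappa^{3/2}}{\log^{11}\kappa}.\qquad\square$$

## 7 Conclusion

On long random streams, tracking an SVM takes $\tilde\Theta(\epsilon^{-3/2})$ gradient evaluations per example, and periodic retraining attains this cost. Sampling noise alone can make the old examples pose a new ill-conditioned problem each time the training set grows by a fraction $\tilde\Theta(\epsilon/C)$. A guarantee in this model that matches the $1/\epsilon$ behavior measured by Usunier et al. [2010] must therefore assume more about the data than random order.

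Three questions remain open: the lower bound for streams of length polynomial in $1/\epsilon$, the exact logarithmic factors, and the joint dependence on $C$ and $\epsilon$ outside the range $\sqrt\epsilon\le C\le1$.
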